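# Approximating minimum Pareto optimal matchings in the Roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham and Manlove showed that finding a smallest Pareto optimal matching in a Roommates instance is NP-hard, and that any Pareto optimal matching is a 2-approximation. We ask how far this factor can be lowered when preference lists are strict and may be incomplete. Assuming the Unique Games Conjecture, we prove that approximation within any constant below $\rho=1.7558\ldots$ is NP-hard, where $\rho$ is given by an explicit equation. We also show, without any complexity assumption, that the factor 2 can be beaten. We give a deterministic polynomial-time algorithm with ratio $1+2/\sqrt5=1.8944\ldots$, which improves to $1+\sqrt3/2=1.8660\ldots$ when the underlying graph is triangle-free.

## 1 Introduction

In an instance $I$ of the Stable Roommates problem (SR), the *agents* are the vertices of a graph $G=(A,E)$, and each agent ranks its neighbours in strict order. The partner of $u$ in a matching $M$ is written $M(u)$. Every agent would rather have any neighbour as a partner than be unmatched. An edge is a *blocking pair* of $M$ if both of its ends would be better off together than in $M$, and $bp(M)$ denotes the set of these edges.

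We write $M'\prec M$ if passing from $M$ to $M'$ benefits some agent and harms none. The matching $M$ is *Pareto optimal* if there is no such $M'$. Let $opt(I)$ be the least size of a Pareto optimal matching in $I$, and let Min-POM be the problem of finding one of that size. Thus $opt(I)$ measures how few pairs may form when Pareto optimality is the only requirement.

Abraham and Manlove [2] proved that Min-POM is NP-hard. They also noted that it is approximable within 2, since Pareto optimal matchings are maximal. It suffices to run their Algorithm Greedy-POM, in which the agents take turns to choose the best partner still available. We know of no better ratio for Min-POM in the literature, and of no explicit inapproximability bound.

For minimum *maximal* matching, no constant below 2 is achievable under the Unique Games Conjecture (UGC) of Khot [8], unless P = NP [6]. One might expect the same of Min-POM. We show that much of this hardness survives, but not all of it.

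Let $t=0.3728\ldots$ be the root in $(0,1)$ of
$$(1+t^2)\left(2+\frac{\pi}{2}-2\arctan t\right)+2t=4. \tag{1}$$
The root is unique, as the left side increases strictly from $2+\pi/2$ to $6$ on $[0,1]$. Put
$$\gamma=\frac{1+t^2}{4}=0.2847\ldots,\qquad \rho=\frac1{2\gamma}=1.7558\ldots.$$

After two observations on Pareto optimality in Section 2, we prove the lower bound in Section 3. Assuming the UGC, for every $\varepsilon>0$ it is NP-hard to distinguish $n$-agent instances with $opt(I)\le(\gamma+\varepsilon)n$ from those in which every maximal matching has size at least $(1/2-\varepsilon)n$. Approximation within any constant below $\rho$ is then NP-hard. A recent preprint [11] gives a proof of the UGC, and with that result the assumption can be dropped.

In Section 4 we use a linear program to steer a variant of Greedy-POM. This achieves the ratio $1+2/\sqrt5$ on all instances. It achieves $1+\sqrt3/2$ on triangle-free instances, which include those of the Marriage problem. Section 5 discusses the gap that remains between the lower and upper bounds.

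Some related work should be mentioned. In house allocation, where only one side has preferences, the minimum problem is also NP-hard and approximable within 2 [1]; see also [3]. We do not treat that model. Kavitha [7] showed that a minimum *cost* Pareto optimal matching is NP-hard to approximate within any factor, with two-sided preferences and costs in $\{0,1\}$. Her result needs edges of cost zero. Choosing the order of turns so as to maximise welfare was studied by Caragiannis and Rathi [4].

Our reduction starts from the vertex cover construction of Khot and Regev [9]. From Dudycz, Lewandowski and Marcinkowski [6] we take the idea of matching vertices of that construction which are complementary in all coordinates but one. The use of several types of vertex, modelled on a fractional solution, is in the spirit of Kumar et al. [10]. The new task is to choose preferences, without knowing the intended solution, so that no Pareto improvement can enlarge it appreciably. Our linear program strengthens the covering constraints used for edge dominating sets [5].

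## 2 Preliminary results

Our first proposition gives a way to certify that $opt(I)$ is small without exhibiting a Pareto optimal matching. The observation behind it is implicit in [2].

**Proposition 1.** *Let $M$ be a matching in an instance $I$ of SR, and let $C$ be a set of agents that meets every edge of $M\cup bp(M)$. Then $opt(I)\le|C|$.*

*Proof.* As $\prec$ is a strict partial order on a finite set, some Pareto optimal $M'$ satisfies $M'=M$ or $M'\prec M$. Neither end of an edge of $M'\setminus M$ is worse off than in $M$. Since preferences are strict, both ends are better off. Hence $M'\subseteq M\cup bp(M)$, and so $|M'|\le|C|$. □

The next proposition expresses the absence of augmenting coalitions of size 4, in the terminology of [2].

**Proposition 2.** *Let $M$ be Pareto optimal. For a matched agent $u$, let $T(u)$ be the set of unmatched agents that $u$ prefers to $M(u)$. If $\{u,w\}\in M$, then $T(u)=\emptyset$, or $T(w)=\emptyset$, or $T(u)=T(w)=\{a\}$ for some agent $a$.*

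*Proof.* Otherwise there are distinct agents $a\in T(u)$ and $a'\in T(w)$. Replacing $\{u,w\}$ by $\{u,a\}$ and $\{w,a'\}$ benefits four agents and harms none. □

## 3 A lower bound for Min-POM

The reduction is built from a finite object that we call a scheme. We first construct schemes of low cost, and then turn them into preference lists. We write $[q]=\{1,\dots,q\}$ and $y^+=\max\{y,0\}$.

### Schemes

**Definition 1.** *Let $q\ge4$ be even. A* scheme *of order $q$ consists of integers $p_1,\dots,p_N$ with $q/2<p_j\le q$, together with a set of links. A* slot *is a pair $(j,k)$ with $j\in[N]$ and $k\in[p_j]$. A* link *is an ordered pair $(j,k)\to(j',k')$ of distinct slots, the first of which is its* tail*. We require that:*

1. *no slot belongs to two links;*
2. *every link $(j,k)\to(j',k')$ satisfies $k+p_{j'}>q$.*

*The* cost *of the scheme is the number of slots that are not tails, divided by $Nq$.*

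Slots that are not tails will supply the set $C$ of Proposition 1. Condition 2 will help to exclude blocking pairs that avoid $C$.

**Lemma 1.** *For every even $q\ge4$ there is a scheme of order $q$ with cost at most $\gamma+O(1/q)$.*

*Proof.* We describe a continuous version and then round it. Let
$$c_0=t/2,\qquad r=\sqrt\gamma,\qquad \varphi_0=\arctan t,\qquad \psi=\pi/2-2\varphi_0.$$
Then $r\sin\varphi_0=c_0$, $r\cos\varphi_0=1/2$ and $r^2=c_0^2+1/4$. Equation (1) becomes
$$r^2(2+\psi)=1-c_0. \tag{2}$$
For $u\in[0,1/2]$, define
$$c(u)=\max\{u,c_0\},\qquad p(u)=1-\sqrt{r^2-c(u)^2}.$$
Thus $(c,p)$ traces an arc of a circle. Both functions are nondecreasing and Lipschitz, and $c_0\le c\le1/2\le p\le1-c_0$.

Let $\mathbb E$ denote the mean over $u\in[0,1/2]$. We have
$$\mathbb E[c]=c_0^2+\tfrac14=r^2,\qquad \mathbb E[1-p]=c_0+2\int_{c_0}^{1/2}\sqrt{r^2-u^2}\,du=c_0+r^2\psi.$$
By (2), it follows that $\mathbb E[p-c]=\mathbb E[c]=\gamma$.

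We claim that, for every $y\in[0,1]$,
$$\mathbb E\big[(\min\{p,y\}-c)^+\big]\ \le\ \mathbb E\big[c\cdot\mathbf 1_{p\ge1-y}\big]. \tag{3}$$

- *Case (i): $y\le c_0$.* The left side is zero.
- *Case (ii): $c_0<y<1/2$.* The left side is $\int_{c_0}^y\Pr[c\le v]\,dv=\int_{c_0}^y2v\,dv=y^2-c_0^2$. Let $u_0=\sqrt{r^2-y^2}$, which lies in $[c_0,1/2]$. Since $p(u)\ge1-y$ for $u\ge u_0$, the right side is at least $\int_{u_0}^{1/2}2u\,du=y^2-c_0^2$.
- *Case (iii): $y\ge1/2$.* The left side is at most $\mathbb E[p-c]=\gamma$, and the right side is $\mathbb E[c]=\gamma$.

Now take $N=q/2$. For $j\in[N]$ set
$$c_j=\lfloor q\,c(j/q)\rfloor,\qquad p_j=\lfloor q\,p(j/q)\rfloor+1,$$
so that $c_j\le q/2<p_j\le q$. Call a slot $(j,k)$ *lower* if $k\le c_j$, and *upper* otherwise. Form a bipartite graph by joining each upper slot $(j,k)$ to all lower slots $(j',k')$ with $k+p_{j'}>q$.

Let $Y$ be a nonempty set of upper slots, let $k$ be the largest second coordinate in $Y$, and put $y=k/q$. Then
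$$|Y|\le\sum_j(\min\{p_j,k\}-c_j)^+\le Nq\,\mathbb E\big[(\min\{p,y\}-c)^+\big]+O(N).$$
The error term is uniform in $y$, because $c$ and $p$ are Lipschitz.

If $p(j/q)\ge1-y$, then $k+p_j>q$. Hence the number of neighbours of $Y$ is at least
$$\sum_jc_j\,\mathbf 1_{p(j/q)\ge1-y}\ \ge\ Nq\,\mathbb E\big[c\cdot\mathbf 1_{p\ge1-y}\big]-N.$$
Here we used that a right Riemann sum of a nondecreasing function is at least its integral.

By (3) and the deficiency form of Hall's theorem, some matching in the bipartite graph covers all but $O(N)$ upper slots. Take its edges as links, directed from upper slots to lower slots. The number of slots that are not tails is at most $\sum_jc_j+O(N)=Nq\gamma+O(N)$. □

The constant in Lemma 1 is best possible: every scheme has cost at least $\gamma$ (see Proposition 4 in the Appendix).

### The reduction

A *unique game* $\Phi$ has a set $X$ of variables, a label set $[R]$, and constraints $(x,y,\pi)$, where $x,y\in X$ and $\pi$ is a permutation of $[R]$. A labelling $\ell:X\to[R]$ satisfies such a constraint if $\pi(\ell(x))=\ell(y)$.

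Given $\delta\in(0,1/2)$, the weighted graph $G_{\Phi,\delta}$ has a vertex $(x,S)$ for each $x\in X$ and $S\subseteq[R]$. Its weight is
$$\frac1{|X|}\left(\tfrac12-\delta\right)^{|S|}\left(\tfrac12+\delta\right)^{R-|S|}.$$
Two distinct vertices $(x,S)$ and $(y,S')$ are joined whenever some constraint $(x,y,\pi)$ has $\pi(S)\cap S'=\emptyset$. We use the following result in the form presented in [6, Section 2].

**Theorem 1 (Khot and Regev [9]).** *Assume the UGC. For every sufficiently small $\delta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases, given a unique game $\Phi$ with label set $[R]$.*

- *Yes: there are a labelling $\ell$ and a set $X_0\subseteq X$ with $|X_0|\ge(1-\delta)|X|$ such that $\ell$ satisfies all constraints within $X_0$.*
- *No: every independent set of $G_{\Phi,\delta}$ has weight at most $\delta$.*

**Theorem 2.** *Assume the UGC, and let $\varepsilon>0$. Given an instance $I$ of SR with $n$ agents, it is NP-hard to distinguish the case that $opt(I)\le(\gamma+\varepsilon)n$ from the case that every maximal matching has size at least $(1/2-\varepsilon)n$. Consequently Min-POM is NP-hard to approximate within any constant less than $\rho$.*

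*Proof.* Fix a large even $q$, let $\delta=1/q$, and take the scheme of Lemma 1. Let $\Phi$ be a unique game as in Theorem 1. The agents of $I$ are the tuples
$$(x,h,j,z)\in X\times\mathbb Z_3\times[N]\times[q]^R.$$
The *image* of such an agent is the vertex $(x,\{i:z_i>q/2+1\})$ of $G_{\Phi,\delta}$. The fraction of agents with a given image is exactly the weight of that vertex.

We next define arcs between agents. Consider a link $(j,k)\to(j',k')$, a coordinate $i\in[R]$, and an agent $u=(x,h,j,z)$ with $z_i=k$. For each such choice, draw an arc of *height* $k$ from $u$ to $(x,h+1,j',z')$, where
$$z'_i=k',\qquad z'_l=q+1-z_l\quad(l\ne i).$$
Because $h\in\mathbb Z_3$, there are no loops, and no two agents have arcs in both directions.

Two agents are adjacent in $I$ if an arc joins them or their images are adjacent. Each agent $u$ begins its list with its out-neighbours, in nondecreasing order of the least height of an arc from $u$ to them. All its other neighbours follow. Any remaining choices of order are made arbitrarily. Since $q$, $N$ and $R$ are constants, $I$ can be built in polynomial time.

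Suppose first that $\Phi$ is a No instance. The agents left unmatched by a maximal matching are pairwise non-adjacent, so their images form an independent set. There are therefore at most $\delta n$ of them, and the matching has size at least $(1-\delta)n/2$.

Now suppose that $\Phi$ is a Yes instance, with labelling $\ell$ and set $X_0$. For $x\in X_0$, define the *position* of $(x,h,j,z)$ to be $(j,z_{\ell(x)})$. Let $C$ consist of all agents with $x\notin X_0$, together with all agents whose position is a slot but not a tail. Positions are uniformly distributed over $[N]\times[q]$, so
$$|C|\le(\gamma+O(1/q))\,n.$$

If the position of an agent is a tail, match it along the arc given by that link and the coordinate $\ell(x)$. The position of its partner is the second slot of the link, so the partner lies in $C$. The partner also determines the link and the original agent. These edges therefore form a matching $M$, and $C$ meets each of them. Moreover:

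$(*)$ An agent outside $C$ whose position is a slot is matched in $M$ to one of its out-neighbours.

Let $u,w\notin C$ be adjacent. Both of their variables lie in $X_0$. We show that $\{u,w\}\notin bp(M)$.

- *Case (i): no arc joins $u$ and $w$.* Their images $(x,S)$ and $(y,S')$ are adjacent through a constraint that $\ell$ satisfies. Thus $\ell(x)\notin S$ or $\ell(y)\notin S'$. So one of the two agents has a position $(j,m)$ with $m\le q/2+1\le p_j$. By $(*)$ it is matched to an out-neighbour, whom it prefers to the other agent.

- *Case (ii): an arc joins them, say from $u=(x,h,j,z)$ to $w$.* Choose such an arc of least height $k$, arising from a link $(j,k)\to(j',k')$ and a coordinate $i$. If $i=\ell(x)$, then $w$ has position $(j',k')$ and lies in $C$. Hence $i\ne\ell(x)$, and the positions of $u$ and $w$ are $(j,m)$ and $(j',q+1-m)$ for some $m$.

  If $m<k$, then $(j,m)$ is a slot. So $u$ is matched along an arc of height $m$, and prefers $M(u)$ to $w$.

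  If $m\ge k$, then $q+1-m\le q+1-k\le p_{j'}$ by Condition 2. So $w$ is matched to an out-neighbour by $(*)$. As $u$ is not an out-neighbour of $w$, the agent $w$ prefers $M(w)$ to $u$.

Proposition 1 now gives $opt(I)\le|C|$. Taking $q$ large enough proves the first assertion. The second follows because Pareto optimal matchings are maximal and $\rho=1/(2\gamma)$. □

## 4 Improving on the factor 2

We solve a linear relaxation that gives each agent $u$ a value $p_u$, with $p_u+p_v\ge1$ on every edge. The values sum to at most $2\,opt(I)$, which recovers the factor 2. To do better, we seek a Pareto optimal matching on whose edges $p_u+p_v$ is, on average, well above 1.

### A linear relaxation

We record the alternatives of Proposition 2 by two kinds of *pattern*.

- A *simple pattern* is an ordered pair $(u,w)$ of adjacent agents. Its edge is $\{u,w\}$, its only *owner* is $u$, and it has no apex.
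- A *triangular pattern* is a pair $(\{u,w\},a)$ in which $\{u,w\}\in E$ and each of $u,w$ prefers $a$ to the other. Its edge is $\{u,w\}$, its owners are $u$ and $w$, and its *apex* is $a$.

For adjacent $u$ and $v$, let $B(u,v)$ be the set of patterns that satisfy all of the following:

1. $u$ is an owner;
2. the edge is $\{u,w\}$, where $w=v$ or $u$ prefers $v$ to $w$;
3. $v$ is not the apex.

Give each pattern $s$ a weight $x_s\ge0$, and let $x(S)$ denote the total weight of a set $S$ of patterns. In this section $p_u$ denotes the total weight of the patterns whose edge contains $u$. The *slack* of an edge $\{u,v\}$ is $\sigma(u,v)=p_u+p_v-1$. The linear program minimises $\sum_sx_s$ subject to
$$\sigma(u,v)\ge x(B(u,v))\qquad\text{for each ordered pair }(u,v)\text{ of adjacent agents}, \tag{4}$$
$$p_a+p_b+p_c\ge2\qquad\text{for each triangle }\{a,b,c\}\text{ of }G. \tag{5}$$
It has polynomial size. Let $L$ be its optimal value.

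**Lemma 2.** $L\le opt(I)$.

*Proof.* Let $M$ be Pareto optimal. By Proposition 2 we can choose one pattern on each edge of $M$ so that no owner prefers an unmatched agent, other than the apex, to its partner. Give these patterns weight 1 and all others weight 0. Then $p_u$ indicates whether $u$ is matched.

Since $M$ is maximal, all slacks are nonnegative and (5) holds. The right side of (4) is 0 or 1. If it is 1, then both $u$ and $v$ are matched, so $\sigma(u,v)=1$. □

From now on we fix an optimal solution. All its slacks are nonnegative by (4), and $\sum_up_u=2L$.

### The algorithm

We grow a matching $M$, calling an agent *free* while it is unmatched. Let $f(u)$ and $g(u)$ be the first and second choices of a free agent $u$ among its free neighbours, when these exist. A *move* is one of the following sets of edges on free agents.

- **Type 1:** a single edge $\{u,f(u)\}$.
- **Type 2:** two edges $\{c,a\}$ and $\{b,g(b)\}$, where $b\ne c$, $f(b)=f(c)=a$ and $g(b)\ne c$.
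- **Type 3:** a single edge $\{b,c\}$, where $f(b)=f(c)$, $g(b)=c$ and $g(c)=b$.

The *value* of a move is the average slack of its edges. Algorithm Slack-POM, shown in Figure 1, always makes a move of greatest value.

```
solve the linear program and compute the slack of every edge;
M := ∅;
while two free agents are adjacent
    choose a move of greatest value;
    add its edges to M;
output M;
```

**Fig. 1.** Algorithm Slack-POM.

**Proposition 3.** *Algorithm Slack-POM runs in polynomial time and outputs a Pareto optimal matching.*

*Proof.* With $n$ agents there are at most $n/2$ iterations, each with $O(n^2)$ possible moves.

Regard a move of type 2 as two successive moves of type 1, made by $c$ and then by $b$. Let $M'$ be a matching in which nobody is worse off than in the output $M$. We show by induction, in order of insertion, that every edge of $M$ belongs to $M'$.

If all earlier edges belong to $M'$, then $M'$ can match the currently free agents only among themselves. For a move of type 1, the agent $u$ must therefore have partner $f(u)$ in $M'$. For a move of type 3, if $\{b,c\}\notin M'$ then both $b$ and $c$ must have partner $f(b)$, which is impossible. Thus $M\subseteq M'$. Since $M$ is maximal, $M'=M$. □

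### The approximation ratio

At a given stage, call a pattern *live* if both ends of its edge are free. The next lemma shows that little live weight can remain once all moves have small value.

Given a threshold $\theta\ge0$, call $u$ *heavy* if $p_u\ge1-\theta$, and put
$$\kappa_\theta(u)=\begin{cases}3\theta/2&\text{if }u\text{ is heavy},\\ \min\{\theta,p_u\}&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Suppose that no move has value greater than $\theta$. If $\theta<1/4$, the live patterns have total weight at most $\sum_{u\text{ free}}\kappa_\theta(u)$. If $G$ is triangle-free, then for any $\theta\ge0$ their total weight is at most $\sum_{u\text{ free}}\min\{\theta,p_u\}$.*

*Proof.* Call a live triangular pattern $(\{b,c\},a)$ *special* if $f(b)=f(c)=a$. Every other live pattern lies in $B(u,f(u))$ for some owner $u$, and we charge its weight to one such owner.

By (4), the charge to $u$ is at most $\sigma(u,f(u))$. This is the value of a move of type 1, so it is at most $\theta$. The charge is also at most $p_u$. A triangle-free graph has no special patterns, so the second assertion follows.

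For the first assertion, let $Z_a$ be the set of owners of special patterns with apex $a$. These sets are pairwise disjoint, and an agent $u$ outside all of them is charged at most $\kappa_\theta(u)$. Fix a nonempty $Z=Z_a$, so that $|Z|\ge2$.

Each $b\in Z$ lies in a triangle $\{a,b,c\}$ with $c\in Z$. By (5),
$$p_b\ge2-p_a-p_c=1-\sigma(c,a)\ge1-\theta.$$
Hence all members of $Z$ are heavy, and every edge within $Z$ has slack at least $1-2\theta>2\theta$.

Let $Y$ be the total weight of the special patterns with apex $a$. It now suffices to show that
$$Y+\sum_{b\in Z}\sigma(b,a)\le\tfrac32\theta|Z|. \tag{6}$$

For $b\in Z$, let $y_b$ be the weight of the special patterns owned by $b$, so that $\sum_{b\in Z}y_b=2Y$. Each of these patterns pairs $b$ with a free agent other than $a$, so $g(b)$ exists. Its apex is $a\ne g(b)$, so it lies in $B(b,g(b))$. Using (4) and a move of type 2, we obtain
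$$\sigma(c,a)+y_b\ \le\ \sigma(c,a)+\sigma(b,g(b))\ \le\ 2\theta\qquad\text{for all }c\in Z\setminus\{b,g(b)\}. \tag{7}$$

- *Case (i): $Z=\{b,c\}$.* The edge $\{b,c\}$ has slack greater than $\theta$, so it is not a move of type 3. We may therefore assume that $g(b)\ne c$. Here $Y=y_b$, and adding $\sigma(b,a)\le\theta$ to (7) gives (6).

- *Case (ii): $|Z|\ge3$.* For each $b\in Z$, inequality (7) applies to some $c$, so $\sigma(b,g(b))\le2\theta$. Hence $g(b)\notin Z$, and (7) holds for all distinct $b,c\in Z$. Arrange $Z$ in a cyclic order, and sum (7) with $c$ the successor of $b$. This gives
$$2Y+\sum_{b\in Z}\sigma(b,a)\le2\theta|Z|.$$
Adding $\sum_{b\in Z}\sigma(b,a)\le\theta|Z|$ and halving gives (6). □

**Theorem 3.** *For every instance $I$ of SR, Algorithm Slack-POM outputs a Pareto optimal matching $M$ with $|M|\le(1+2/\sqrt5)\,opt(I)$. If the underlying graph is triangle-free, then $|M|\le(1+\sqrt3/2)\,opt(I)$.*

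*Proof.* In the general case put $K=5/4$ and $D=2-4/\sqrt5$, noting that $D<1/4$. In the triangle-free case put $K=1$ and $D=2-\sqrt3$.

For $e\in M$, let $v_e\ge0$ be the value of the move that added $e$. Let $U$ be the sum of $p_u$ over the agents unmatched in $M$. Within each move, the numbers $v_e$ have the same sum as the slacks. Therefore
$$2L=U+\sum_{e\in M}(1+v_e). \tag{8}$$

We claim that, for every $\theta\in[0,D]$,
$$L\le U+\sum_{e\in M:\,v_e>\theta}(1+v_e)+\sum_{e\in M:\,v_e\le\theta}2K\theta. \tag{9}$$

Consider the first stage at which no move has value greater than $\theta$. Such a stage exists, because no moves remain at termination. The edge of a pattern that is not live contains an agent that is not free. In the general case, Lemma 3 thus gives
$$L\le\sum_{u\text{ not free}}p_u+\sum_{u\text{ free}}\kappa_\theta(u).$$

Let $e\in M$ have $v_e\le\theta$. All earlier moves had value greater than $\theta$, so both ends of $e$ are free at this stage. A move has at most two edges and slacks are nonnegative, so $e$ has slack at most $2\theta<1-2\theta$. Hence at most one end of $e$ is heavy, and its two ends contribute at most $5\theta/2=2K\theta$.

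Every other agent $u$ contributes at most $p_u$, since $\kappa_\theta(u)\le p_u$ for $\theta<1/4$. The edges with $v_e>\theta$ form a union of whole moves, so these contributions total at most the first two terms on the right of (9).

This proves (9) in the general case. In the triangle-free case we use the second assertion of Lemma 3 instead. The ends of an edge with $v_e\le\theta$ then contribute at most $2\theta=2K\theta$.

Integrate (9) over $\theta\in[0,D]$ and subtract the result from (8). Discarding the nonnegative term $(1-D)U$, we obtain
$$(2-D)L\ge\sum_{e\in M}H(v_e),\qquad
H(v)=\begin{cases}1-v^2-K(D^2-v^2)&\text{if }v\le D,\\ (1+v)(1-D)&\text{if }v>D.\end{cases}$$
As $K\ge1$, we have $H(v)\ge1-KD^2$ for all $v\ge0$. Hence
$$|M|\le\frac{2-D}{1-KD^2}\,L.$$
The coefficient equals $1+2/\sqrt5$ in the general case and $1+\sqrt3/2$ in the triangle-free case. Lemma 2 and Proposition 3 complete the proof. □

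A triangle-free instance has no moves of type 3. For such instances, the better ratio is therefore achieved by Greedy-POM itself, with an order of the agents that can be computed in polynomial time.

## 5 Concluding remarks

Assuming the UGC and P ≠ NP, the approximation threshold of Min-POM lies between $1.7558$ and $1.8945$. Under the same assumptions the threshold for minimum maximal matching is 2 [6], so Min-POM is strictly easier to approximate.

We have not determined the exact threshold. By Proposition 4 below, the lower bound cannot be raised merely by choosing a better scheme. On the algorithmic side, our relaxation uses only augmenting coalitions of size at most 4, and longer ones may give a better ratio. Finally, Theorem 2 concerns general underlying graphs, and we leave open whether it extends to bipartite ones.

## Appendix

Here we show that the circular arc of Lemma 1 is an optimal choice. Theorems 2 and 3 do not depend on this fact.

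**Proposition 4.** *Every scheme has cost at least $\gamma$.*

*Proof.* We use the constants from the proof of Lemma 1, and set $\lambda_0=1/(2+\psi)$. Define a continuous nondecreasing function $\lambda$ on $[0,1]$ by
$$\lambda(p)=\begin{cases}\lambda_0&\text{if }p\le1/2,\\ \lambda_0(1+\varphi-\varphi_0)&\text{if }p=1-r\cos\varphi\text{ with }\varphi_0\le\varphi\le\pi/2-\varphi_0,\\ 1-\lambda_0&\text{if }p\ge1-c_0.\end{cases}$$

Given a scheme, place one unit of charge on each slot that is not a tail. For each link $(j,k)\to(j',k')$, transfer $\lambda(p_{j'}/q)$ from the second slot to the tail. By Condition 2, $p_{j'}/q\ge1-y$ whenever $y\ge(k-1)/q$. So every slot $(j,k)$ ends with charge at least
$$\min\{1-\lambda(p_j/q),\ \lambda(1-y)\}\qquad\text{for all }y\in[(k-1)/q,\,k/q].$$
The cost is therefore at least the average over $j$ of $F(p_j/q)$, where
$$F(p)=\int_0^p\min\{1-\lambda(p),\ \lambda(1-y)\}\,dy.$$
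It remains to show that $F\ge\gamma$ on $[1/2,1]$.

If $p\ge1-c_0$, then $F(p)=\lambda_0p$. By (2), this is at least $\gamma$, with equality at $p=1-c_0$.

Otherwise write $p=1-r\cos\varphi$, and put $c=r\sin\varphi=r\cos(\pi/2-\varphi)$. Then $\lambda(p)+\lambda(1-c)=\lambda_0(2+\psi)=1$, and so
$$F(p)=c\,(1-\lambda(p))+\int_c^p\lambda(1-y)\,dy.$$
For $1/2<p<1-c_0$ we have $\lambda'(p)=\lambda_0/c$ and $\lambda(1-p)=\lambda_0$. Thus
$$F'(p)=\frac{dc}{dp}\big(1-\lambda(p)-\lambda(1-c)\big)-c\,\lambda'(p)+\lambda(1-p)=0.$$
By continuity, $F=\gamma$ throughout $[1/2,\,1-c_0]$. □
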